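# LEARNING SIMILARITY FROM A SINGLE HISTORY

Claude

*Autonomous unpublished manuscript*

*Abstract*—An observer sees cases $(X_t,Y_t)$, $t\le n$, in which each $Y_t$ is a similarity-weighted average of all earlier values plus Gaussian noise. Can she recover the similarity function? We study functions that are bounded above and away from zero. For every sequence of characteristics, information about them grows sublinearly in $n$. For i.i.d. characteristics, the answer depends on the spectrum of a Markov operator. Maximum likelihood is consistent in every compact, smooth, identified family if and only if all eigenvalues with real part above $1/2$ have geometric multiplicity one. Under this condition the similarity function can also be learned, up to normalization, with no functional form or smoothness. Without it, learning may be impossible: we exhibit an exponential similarity model in which distinct parameters generate mutually singular laws, and yet no estimator is consistent. Under further rank and simplicity conditions, an interior parameter is estimated at rate $\sqrt{\log n}$, $\log n$, or $n^{\lambda-1/2}$, according as the leading eigenvalue $\lambda$ is below, at, or above $1/2$.

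## I. Introduction

### A. Motivation

Many economic variables are set by people who consult precedents, and each value they set becomes a precedent in turn. Here are three examples.

1. A seller prices an apartment by looking at comparable sales. An economist wants to know which attributes make two apartments comparable in the eyes of the market.
2. A court awards damages in line with earlier awards. A legal scholar wants to know which earlier cases carry weight.
3. A firm bases each salary on the salaries it has paid for related jobs. An auditor wants to know which jobs it treats as related.

Gilboa, Lieberman, and Schmeidler (2006), henceforth GLS, axiomatized such reasoning and proposed the model $Y_1=\varepsilon_1$,

$$Y_t=\hat Y^s_t+\varepsilon_t,\qquad \hat Y_t^s=\frac{\sum_{i<t}s(X_t,X_i)Y_i}{\sum_{i<t}s(X_t,X_i)}\quad(t\ge2), \tag{1}$$

with i.i.d. $N(0,\sigma^2)$ errors. Their axioms leave the similarity function $s$ unrestricted, and their program is to obtain it from the data. Their leading specification is

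$$s_w(x,x')=e^{-d_w(x,x')},\qquad d_w(x,x')^2=\sum_{j\le m}w_j(x^j-x'^j)^2. \tag{2}$$

This paper asks when the program can succeed. The difficulty is that averaging erases its own traces. Differences between types of cases fade, and once they have faded, all similarity functions make nearly the same predictions.

We assume throughout that $s$ is bounded above and away from zero, as (2) is when characteristics are bounded. Except in theorem 1, the characteristics are i.i.d.

### B. Whether Similarity Can Be Learned

Consider the Markov chain that moves from a case to a random precedent, drawn in proportion to similarity. Call $s$ *regular* if each eigenvalue of this chain with real part above $1/2$ has geometric multiplicity one.

Our main result is that regularity is necessary and sufficient for maximum likelihood to be consistent in all compact, smooth, identified families (theorem 3). Moreover, a single estimator recovers every regular similarity function, up to normalization. The function need not be symmetric or continuous (theorem 4).

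The exceptions are not merely a defect of maximum likelihood. Any two normalized similarity functions can be told apart with certainty from an infinite history (theorem 2). Yet for a suitable distribution of characteristics, no estimator is consistent throughout family (2) (theorem 5).

### C. How Fast It Can Be Learned

Alternatives at distance $n^{-1/2}$ are undetectable, whatever the sequence of characteristics (theorem 1). For interior parameters, under rank and simplicity conditions, we find the exact rates and limit laws (theorem 6). When all nontrivial eigenvalues have real part below $1/2$, a history of length $n$ is worth about $\log n$ observations. To halve a standard error, one must raise the sample size to the fourth power.

Section II discusses earlier work, and section III contains the results on learnability. Sections IV and V treat inference for continuous and binary outcomes. Section VI concludes, and proofs are in the appendix.

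## II. Related Techniques

### A. Asymptotics for Similarity Models

The closest work is GLS and Lieberman (2010), who studies consistency and limit distributions for model (1). Citing an early version of that paper, GLS report consistency for exponential similarity. They also report a limit theorem, their equation (6), that inverts the limiting Fisher information per observation.

By theorem 1, the block of this matrix that corresponds to $w$ is zero whenever characteristics are bounded and the weights are positive. Any conditions sufficient for their equation (6) must therefore exclude this setting. By theorem 5, conditions sufficient for consistency must exclude some identified i.i.d. designs.

Rossi and Lieberman (2023) obtain limit theory, with random norming, for spatial autoregressions with similarity-based weights. Argenziano and Gilboa (2019) study the uniqueness and complexity of the similarity function that best fits a database.

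### B. Urns and Reinforced Walks

A transition at eigenvalue $1/2$ is familiar from Pólya urns (Athreya & Karlin, 1968; Janson, 2004), including those with infinitely many colors (Janson, Mailler, & Villemonais, 2023). We borrow the spectral decomposition from this literature. Bercu and Laulin (2021) found logarithmic, squared-logarithmic, and polynomial information for the scalar parameter of the elephant random walk. Theorem 6 is a counterpart of their trichotomy.

### C. Autoregressions with Explosive Roots

Least squares is inconsistent in vector autoregressions with a geometrically repeated explosive root (Nielsen, 2008; Phillips & Magdalinos, 2013; Sarkar & Rakhlin, 2019). The word "regular" comes from that literature, and lemma A5 adapts arguments of Lai and Wei (1983) and Chan and Wei (1988).

Those theorems do not apply to (1), which has unbounded order, random coefficients, and in general an infinite-dimensional state. They also concern one estimator, whereas theorem 5 concerns all estimators.

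## III. Learnability

### A. Arbitrary Characteristics

Let $\Gamma\subset\mathbb R^m$ be a Borel set. A *similarity function* is a positive Borel function on $\Gamma\times\Gamma$ that is bounded above and away from zero. Write $\mathrm{KL}_n(s,s')$ for the Kullback–Leibler divergence of the law of $n$ cases under $s$ from their law under $s'$. Whenever we compare two laws, $\sigma$ is the same in both.

**Theorem 1.** Let $s$ and $s'$ take values in $[a,1]$, where $0<a<1/2$. For every fixed sequence $X_1,X_2,\dots$,

$$\mathrm{KL}_n(s,s')\le C_a\,\|s-s'\|_\infty^2\,n^{1-2a}.$$

By Pinsker's inequality, the power of any test against alternatives at distance $O(n^{-1/2})$ exceeds its size by $o(1)$.

### B. The Similarity Operator

From now on the $X_t$ are i.i.d. with law $\mu$, independent of the errors. The *normalized similarity* is

$$k(x,x')=\frac{s(x,x')}{\int s(x,u)\,\mu(du)}.$$

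The normalization removes the factor, depending on $x$, that the axioms of GLS leave undetermined. We write $k_x=k(x,\cdot)$ for a row. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$ or $L^2(\mu\otimes\mu)$.

Let $H$ be the space of mean-zero functions in $L^2(\mu)$. Define $T:H\to H$ by

$$Tf(x')=\int k(x,x')f(x)\,\mu(dx).$$

This operator is compact, and its eigenvalues have modulus at most 1 because it is an $L^1$ contraction. Split $H=H_-\oplus H_0\oplus H_+$ into the spectral subspaces for real parts below, equal to, and above $1/2$. We call $H_-$ *fast* and $H_0\oplus H_+$ *slow*. The slow space is finite-dimensional and consists of bounded functions.

Put $r^T=\exp(T\log r)$, and for fast $f,g$ let

$$\Sigma(f,g)=\int_1^\infty\langle r^Tf,r^Tg\rangle\,r^{-2}\,dr .$$

**Theorem 2.** Let $s,s'$ have normalizations $k,k'$, and let $D=k'-k$. The two laws of the infinite history coincide if $\|D\|=0$, and are mutually singular otherwise. If every row of $D$ is fast, then

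$$\mathrm{KL}_n(s,s')=\tfrac12\log n\int\Sigma(D_x,D_x)\,\mu(dx)+O(1).$$

Thus information about a perturbation is logarithmic whenever its rows satisfy finitely many linear restrictions.

### C. The Main Results

**Definition.** The function $s$ is *regular* (for $\mu$) if every eigenvalue of $T$ with real part above $1/2$ has a one-dimensional complex eigenspace.

A *smooth family* is a collection $\{s_\theta\}_{\theta\in\Theta}$, with $\Theta\subset\mathbb R^d$ compact, that extends to an open neighborhood of $\Theta$ on which:

- the functions $s_\theta$ are uniformly bounded above and away from zero;
- each partial derivative in $\theta$, of any order, exists and is bounded uniformly in $(\theta,x,x')$.

Family (2) is smooth if $\Gamma$ is bounded and $\Theta\subset\mathbb R^m_{++}$. A family is *identified at* $\theta_0$ if $\|k_\theta-k_{\theta_0}\|>0$ for all other $\theta\in\Theta$. The maximum likelihood estimator $\hat\theta_n$ is any measurable minimizer over $\Theta$ of $\sum_{2\le t\le n}(Y_t-\hat Y_t^{s_\theta})^2$.

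**Theorem 3.** Fix $\mu$, and let the data be generated by $s$. Conditions (i) and (ii) are equivalent.

(i) $s$ is regular.

(ii) In every smooth family that has $s_{\theta_0}=s$ and is identified at $\theta_0$, $\hat\theta_n\to\theta_0$ in probability.

If (i) fails, there is such a family, affine in $\theta$ and indexed by a ball centered at $\theta_0$, for which

$$\lim_{r\downarrow0}\ \limsup_{n\to\infty}P(|\hat\theta_n-\theta_0|\le r)=0 .$$

The axioms supply no parametric family, and none is needed. Let $\bar Y_t$ be the mean of $Y_1,\dots,Y_t$, let $\mu_t$ be the empirical law of $X_1,\dots,X_t$, and set

$$Z_t(f)=\sum_{i\le t}(Y_i-\bar Y_t)f(X_i).$$

Enumerate the boxes with rational corners, and let $e_l$ be $2^{-l}$ times the indicator of the $l$th box. Take nested finite partitions $\mathcal P_n$ of $\Gamma$ that generate its Borel sets and have $O(\sqrt{\log n})$ cells. For $B\in\mathcal P_n$, let $\hat c^B\in\ell^2$ minimize

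$$\sum_{t<n}\Big((Y_{t+1}-\bar Y_t)1_B(X_{t+1})-\sum_lc_l\frac{Z_t(e_l)}t\Big)^2+(\log n)^{3/4}\sum_lc_l^2 . \tag{3}$$

For $x\in B$, put

$$\hat k_n(x,x')=1+\frac1{\mu_n(B)}\sum_l\hat c^B_l\,\big(e_l(x')-\mu_ne_l\big)$$

if $\mu_n(B)\ge n^{-1/4}$, and $\hat k_n(x,x')=1$ otherwise. This estimator uses no knowledge of $\mu$, of $\sigma$, or of the bounds on $s$.

**Theorem 4.** For every $\mu$ and every regular $s$, $\|\hat k_n-k\|\to0$ in probability.

### D. An Identified Model That Cannot Be Learned

Take nine equally likely types of cases. Describe them by 36 dummy variables, one for each pair of types, equal to 1 on the two members of the pair. Let $w^*\in\mathbb R^{36}$ have all coordinates equal to $(\log10)^2/14$.

**Theorem 5.** Consider family (2) with these characteristics, and let $\Theta\subset\mathbb R^{36}_{++}$ be any neighborhood of $w^*$. Distinct points of $\Theta$ generate mutually singular laws. Nevertheless, no sequence of estimators is consistent at every $w\in\Theta$, even if $\sigma$ is known.

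### E. Discussion

The following picture is informal, but it guides the proofs. In the time scale $\log t$, the process $Z_t/\sqrt t$ resembles an Ornstein–Uhlenbeck process with drift $T-1/2$. Fast contrasts between cases are forgotten and then renewed by noise, so each doubling of the history contributes a fixed amount of information. Contrasts in $H_+$ are dominated by early accidents.

In an eigenspace of dimension two or more, the early accidents excite only one direction. Along the other directions, an eigenvalue $\lambda>1/2$ looks like the eigenvalue $1-\lambda$. The history then imitates that of another similarity function, and which function it imitates is random. This is how all pairs can be distinguishable while the family cannot be learned.

## IV. Inference in the Continuous Model

### A. Limit Distributions

Let $\lambda$ be the largest real part in the spectrum of $T$, and let $\dot k=\nabla_\theta k_\theta$ at $\theta_0$. If $\lambda<1/2$, define the matrix

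$$J_{jl}=\int\Sigma(\dot k_{j,x},\dot k_{l,x})\,\mu(dx).$$

It is nonsingular exactly when the coordinates of $\dot k$ are linearly independent.

If $\lambda\ge1/2$, *assume* that $\lambda$ is an algebraically simple eigenvalue, and the only eigenvalue with that real part. Let $v$ be a real unit eigenfunction. Let $h(x)\in\mathbb R^d$ be the coefficient of $v$ in the spectral decomposition of $\dot k_x$, and put $\Omega=\int hh^\top d\mu$.

**Theorem 6.** Let a smooth family be identified at an interior point $\theta_0$, with $s_{\theta_0}$ regular. Suppose that $J$ or $\Omega$, whichever applies, is nonsingular.

(i) If $\lambda<1/2$ and $r_n=\sqrt{\log n}$, then $r_n(\hat\theta_n-\theta_0)\Rightarrow N(0,J^{-1})$.

(ii) If $\lambda=1/2$ and $r_n=\log n$, then
$$r_n(\hat\theta_n-\theta_0)\Rightarrow\Omega^{-1}\frac{\int_0^1V\,dW}{\int_0^1V(u)^2du},$$
where $(V,W)$ is a Brownian motion whose covariance matrix is the second-moment matrix of $(v(X_1),h(X_1))$.

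(iii) If $\lambda>1/2$ and $r_n=n^{\lambda-1/2}$, then $Z_n(v)/(\sigma n^\lambda)$ converges in probability to an almost surely nonzero limit $\xi_v$, and
$$r_n(\hat\theta_n-\theta_0)\Rightarrow\frac{\sqrt{2\lambda-1}}{|\xi_v|}\,N(0,\Omega^{-1}),$$
where the normal vector is independent of $\xi_v$.

In each case $\mathrm{KL}_n(s_{\theta_0},s_\theta)\le Cr_n^2|\theta-\theta_0|^2$, so alternatives at distance $o(1/r_n)$ are undetectable.

### B. Hypothesis Tests

Let $\hat I_n$ be the observed information for $\theta$. The proof shows that $\hat I_n^{1/2}(\hat\theta_n-\theta_0)$ is asymptotically standard normal in cases (i) and (iii). Wald tests then have the correct asymptotic size, and the user need not know which of the two cases holds. In case (ii) the limit is $\Omega^{-1/2}\int V\,dW/(\int V^2)^{1/2}$.

For example, take two equally likely types, with own similarity 1 and cross-similarity $c$. Then $\lambda=(1-c)/(1+c)$, so the transition occurs at $c=1/3$. At that point the $t$-statistic for $\lambda$ has the Dickey–Fuller limit. For $c>1/3$, the asymptotic standard error of $\hat\lambda_n$ is $\sqrt{(1-2\lambda)/\log n}$. With $\lambda=1/4$ and a million observations, this formula gives 0.19.

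## V. The Binary Case

GLS also consider $Y_t\in\{0,1\}$, with conditional success probability $F(\hat Y_t^s)$ for $t\ge2$. Let the law of $Y_1$ be fixed. For the usual links, the polynomial regime disappears.

**Proposition 7.** Let $F:[0,1]\to(0,1)$ have Lipschitz constant below $1/2$, as the standard probit and logit links do. Let $s$ take values in $[a,1]$. For almost every sequence of i.i.d. characteristics there is $C$ such that, conditionally on that sequence,

$$\mathrm{KL}_n(s,s')\le C\|s-s'\|_\infty^2\log n$$

for all $n\ge2$ and all $s'$ with values in $[a,1]$.

## VI. Concluding Remarks

With i.i.d. characteristics, one history reveals any regular similarity function, up to the normalization that the axioms allow. In this sense empirical similarity is objective. But learning is slow, and symmetries among cases can prevent it.

Several questions are not settled here. Theorem 4 gives no rate. Theorem 6 covers neither boundary hypotheses such as $w_j=0$ nor a singular $\Omega$. Unbounded characteristics, such as calendar time, can drive similarity to zero and fall outside all our results. Theorem 1 shows that root-$n$ inference in model (1) with fixed characteristics requires some departure of this kind.

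## APPENDIX

## Proofs

### 1. Conventions

Divide the outcomes by $\sigma$, so that $\sigma=1$. This changes only a constant factor in the penalty in (3). Rescale the similarity functions under consideration to take values in $[a,1]$, with $a<1/2$, and put $\eta=a/2$. Let $\mathcal F_t$ be generated by the first $t$ cases, and let $E_t$ be the corresponding conditional expectation. Unmarked sums over $t$ run over $1\le t<n$. Linear maps are extended to complex functions when needed.

A random variable is $O_*(c_t)$ if its $L^q$ norm is at most $C_qc_t$ for every $q<\infty$. Constants are uniform in $t$, $n$, $x$, and nonrandom test functions bounded by 1. We use three standard facts.

- A sum of martingale differences of orders $O_*(c_t)$ is $O_*((\sum c_t^2)^{1/2})$ (Burkholder's inequality).
- An $O_*(c_t)$ sequence is almost surely $O(c_tt^\delta)$ for every $\delta>0$ (Borel–Cantelli).
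- If a random function of $\theta$ and its gradient are $O_*(c_t)$ uniformly near $\Theta$, then so is its supremum over $\Theta$ (Sobolev's inequality with $q>d$).

### 2. The Process

**Lemma A1.** For fixed characteristics, $Z_t(f)$ is centered Gaussian with variance at most $C_a\|f\|_\infty^2t^{2-2a}$.

*Proof.* For $\omega:\Gamma\to[a,1]$, let $\bar Y_t(\omega)$ be the average of $Y_1,\dots,Y_t$ with weights $\omega(X_i)$. Put $\omega_t=s(X_t,\cdot)$ and

$$\alpha_t(\omega)=\frac{\omega(X_t)}{\sum_{i\le t}\omega(X_i)}\in\Big[\frac at,\frac1{at}\Big].$$

Then $\bar Y_t(\cdot)=R_t\bar Y_{t-1}(\cdot)+\alpha_t\varepsilon_t$, where $\bar Y_0=0$ and

$$R_t\Phi(\omega)=(1-\alpha_t(\omega))\Phi(\omega)+\alpha_t(\omega)\Phi(\omega_t).$$

Each of these averages puts weight at least $a/t$ on the common point $\omega_t$. Hence $R_t$ multiplies the oscillation of $\Phi$ by at most $1-a/t$. The coefficient of $\varepsilon_i$ in $\bar Y_t(\omega)-\bar Y_t$ is therefore at most $(ai)^{-1}((i+1)/(t+1))^a$ in absolute value. Since $a<1/2$, the squares of these coefficients sum to $O(t^{-2a})$.

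For $|f|\le1$, take $\omega=(f+3)/4$ and use $Z_t(f)=4(\bar Y_t(\omega)-\bar Y_t)\sum_{i\le t}\omega(X_i)$. ∎

PROOF OF THEOREM 1: Let $\omega=s(X_{t+1},\cdot)$ and $\omega'=s'(X_{t+1},\cdot)$. The two predictions of $Y_{t+1}$ differ by $Z_t(f_t)$, where

$$f_t=\frac{\omega'}{\sum_{i\le t}\omega'(X_i)}-\frac{\omega}{\sum_{i\le t}\omega(X_i)},\qquad \|f_t\|_\infty\le \frac{2\|s-s'\|_\infty}{a^2t}.$$

Apply lemma A1 to $\mathrm{KL}_n=\frac12\sum_tEZ_t(f_t)^2$. ∎

Henceforth the characteristics are i.i.d.

**Lemma A2.** For bounded $f\in H$ and $t\le n$,

$$Z_n(f)=Z_t\big((n/t)^Tf\big)+\sum_{t<i\le n}\nu_i\big((n/i)^Tf\big), \tag{A-1}$$

where $\nu_i(f)=\varepsilon_if(X_i)+u_i(f)+b_i(f)$. The maps $u_i,b_i$ are linear, $u_i(f)=O_*(i^{-a})$ is a martingale difference, and $b_i(f)=O_*(i^{-1/2-a})$ is $\mathcal F_{i-1}$-measurable.

*Proof.* We have $Y_{t+1}-\bar Y_t=m_t(X_{t+1})+\varepsilon_{t+1}$, where

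$$m_t(x)=\frac{Z_t(k_x)}{t\,\mu_tk_x}=\frac{Z_t(k_x)}t+O_*(t^{-1/2-a}). \tag{A-2}$$

The estimate follows from lemma A1, $\mu_tk_x\ge a$, and $\mu_tk_x-1=O_*(t^{-1/2})$. The updating formula for a sample covariance gives

$$Z_{t+1}(f)-Z_t(f)=\frac t{t+1}\big(m_t(X_{t+1})+\varepsilon_{t+1}\big)\big(f(X_{t+1})-\mu_tf\big). \tag{A-3}$$

Since $\mu_tf=O_*(t^{-1/2})$, this increment is $\varepsilon_{t+1}f(X_{t+1})+O_*(t^{-a})$. Its conditional mean is $Z_t(Tf)/t+O_*(t^{-1/2-a})$. On bounded functions, $(1+1/t)^T=I+T/t+O(t^{-2})$. This proves (A-1) for $n=t+1$, and iteration gives the rest. ∎

Choose $\rho\in(1/2-a,1/2)$ above the real parts of the spectrum on $H_-$. Then $\|r^Tf\|\le Cr^\rho\|f\|$ for fast $f$ and $r\ge1$. The same bound holds in the supremum norm, because $r^Tf=f+T\int_1^ru^Tf\,du/u$ and $T$ maps $L^2$ boundedly into bounded functions. Also, $\Sigma(f,f)$ lies between two positive multiples of $\|f\|^2$.

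**Lemma A3.** For bounded fast $f,g$,

$$Z_t(f)=\sum_{i\le t}\varepsilon_i\big((t/i)^Tf\big)(X_i)+O_*(t^\rho)=O_*(t^{1/2}), \tag{A-4}$$

and $\sum_tZ_t(f)Z_t(g)/t^2$ has mean $\Sigma(f,g)\log n+O(1)$ and variance $O(\log n)$.

*Proof.* Equation (A-4) follows from (A-1), $Z_1=0$, and $\rho+a>1/2$. Denote its main term by $Z_t^0(f)$. Replacing $Z$ by $Z^0$ changes the sum of products by $O_*(1)$. Comparison with an integral gives

$$EZ^0_t(f)Z^0_t(g)=\sum_{i\le t}\langle(t/i)^Tf,(t/i)^Tg\rangle=t\,\Sigma(f,g)+O(t^{2\rho}).$$

For $t'\ge t$, the part of $Z^0_{t'}$ with $i\le t$ is $O_*(t^{1/2}(t'/t)^\rho)$. The rest is centered and independent of $\mathcal F_t$. The products at $t$ and $t'$ therefore have covariance $O(t^2(t'/t)^{2\rho})$. Divide by $t^2t'^2$ and sum. ∎

On $H_+$ there is $\rho'>1/2$ with $\|r^Tf\|_\infty\le Cr^{\rho'}\|f\|_\infty$ for $r\le1$. Define the random linear functional $M_t(f)=Z_t(t^{-T}f)$ on $H_+$.

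**Lemma A4.** $M_t$ converges in every $L^q$ to a functional $\xi$, and $Z_t(f)=\xi(t^Tf)+O_*(t^{1/2})$ on $H_+$. Given the characteristics, $\xi$ is almost surely a nondegenerate Gaussian vector.

*Proof.* By (A-1), $M_n(f)-M_t(f)=\sum_{t<i\le n}\nu_i(i^{-T}f)$. This gives convergence, and

$$\xi(t^Tf)-Z_t(f)=\sum_{i>t}\varepsilon_i\big((t/i)^Tf\big)(X_i)+O_*(t^{1/2-a}). \tag{A-5}$$

Given the characteristics, $\xi$ is a mean-square limit of linear forms in the errors, and so is Gaussian. Project (A-5) onto the span of $\{\varepsilon_i\}_{i>t}$. This removes $Z_t(f)$ and does not increase the mean square of the remainder. By Chebyshev's inequality, the conditional variance of the projection, divided by $t$, converges in probability to $\int_1^\infty\|r^{-T}f\|^2dr$. This quadratic form is positive definite. So the conditional covariance of $\xi$ is nonsingular with probability tending to 1, and hence almost surely. ∎

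We next rescale a basis of the slow space. For a basis $(v_j)$ of $H_+$, put $v_{nj}=n^{1/2}n^{-T}v_j$. In the complexification of $H_0$ take a Jordan basis. If $v_j$ has position $p$ in its chain, the eigenvector having position 1, put $v_{nj}=v_j/(\log n)^p$. In both cases $\|v_{nj}\|=O(1/\log n)$.

Let $y_{tj}=Z_t(v_{nj})/t$, and let $\Lambda_n$ be the smallest eigenvalue of $G_n=\sum_ty_ty_t^*$. If the slow space is trivial, set $\Lambda_n=1$.

**Lemma A5.**

(a) $y_{tj}=O_*(c_{nt})$, with $\sum_tc_{nt}^2$ bounded.

(b) For bounded fast $f$, the $L^2$ norm of $\sum_ty_{tj}Z_t(f)/t$ is at most $C\|f\|_\infty$.

(c) If $s$ is regular, $1/\Lambda_n=O_p(1)$.

*Proof.* On $H_+$,

$$y_{tj}=\frac{\sqrt n}tM_t\big((t/n)^Tv_j\big)=O_*\big(n^{-1/2}(t/n)^{\rho'-1}\big).$$

With (A-4), this gives (a) and (b) for these coordinates. Their block of $G_n$ converges in probability to the matrix of the form $\int_0^1\xi(r^Tf)^2r^{-2}dr$. If this form is singular, $\xi$ vanishes on a nonzero invariant subspace, and hence on a complex eigenvector. Under regularity there are finitely many eigenvectors up to scale. By lemma A4, this event then has probability zero.

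Now let $v_j$ have position $p$ in a chain with eigenvector $v$ and eigenvalue $\lambda=1/2+\mathrm i\omega$. Define

$$V_n(u)=(\log n)^{-1/2}\sum_{2\le i\le n^u}i^{-\lambda}\varepsilon_iv(X_i),\qquad 0\le u\le1,$$

and let $V_n^{[p]}$ be its $(p-1)$-fold integral from 0. In $r^Tv_j$, the term with the highest power of $\log r$ is $r^\lambda(\log r)^{p-1}v/(p-1)!$. Therefore (A-1) gives

$$y_{tj}=\frac{t^{\lambda-1}}{\sqrt{\log n}}\,V_n^{[p]}\Big(\frac{\log t}{\log n}\Big)+O_*\Big(\frac{t^{-1/2}}{\log n}\Big). \tag{A-6}$$

In particular $y_{tj}=O_*((t\log n)^{-1/2})$. This proves (a), and shows that the entries of $G_n$ linking $H_0$ to $H_+$ tend to zero.

For (b), the remainders in (A-4) and (A-6) contribute $O_*(1)$. Given the characteristics, the main terms contribute a quadratic form in the errors. Its $(i,l)$ coefficient is bounded by

$$C\sum_{t\ge l}\frac{(ti)^{-1/2}}{\log n}\,\frac{(t/l)^\rho}t\le\frac{C'(il)^{-1/2}}{\log n}.$$

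The trace and the Frobenius norm are thus bounded, which proves (b).

For (c), the functional central limit theorem for independent summands shows that the processes $V_n$ converge to real or complex Brownian motions. For chains with the same eigenvalue, their Hermitian covariance matrix is the Gram matrix of the eigenvectors, which is nonsingular.

Consider the measures with mass $t^{-1+\mathrm i(\omega-\omega')}/\log n$ at $\log t/\log n$. They have bounded total variation. They converge weakly to Lebesgue measure if $\omega=\omega'$, and to zero otherwise. So entries of $G_n$ linking different eigenvalues vanish in the limit. The block of a single eigenvalue converges in law to the $L^2[0,1]$ Gram matrix of the iterated integrals of the Brownian motions.

This matrix is almost surely nonsingular. Otherwise, take a vanishing linear combination and differentiate it as many times as the lowest order of integration that occurs in it. A nontrivial combination of the Brownian coordinates would then be continuously differentiable, whereas its quadratic variation is positive. ∎

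### 3. The Likelihood

A *kernel* is a bounded real Borel function $D(x,x')$ with rows in $H$. Put

$$\zeta_t^D(x)=\frac{Z_t(D_x)}t,\qquad S_n(D)=\sum_t\zeta^D_t(X_{t+1})\varepsilon_{t+1},\qquad Q_n(D)=\sum_t\|\zeta_t^D\|^2 .$$

Split each row into its slow and fast parts, $D=D^{\rm s}+D^{\rm f}$. Write $D^{\rm s}_x=\sum_jh_j(x)v_{nj}$ and $A_n(D)^2=\sum_j\|h_j\|^2$.

**Lemma A6.** Let $s$ be regular, and let the kernels $K_l$ satisfy $\sum_l\|K_l\|_\infty<\infty$. There is $\kappa>0$, depending only on $T$, such that with probability tending to 1, simultaneously for all $D=\sum_lc_lK_l$ with $c\in\ell^2$,

$$Q_n(D)\ge\tfrac14\Lambda_nA_n(D)^2+\kappa\|D\|^2\log n-O_p(\sqrt{\log n})\,|c|^2,$$

and $|S_n(D^{\rm f})|\le O_p(\sqrt{\log n})\,|c|$.

*Proof.* By definition, $Q_n(D^{\rm s})\ge\Lambda_nA_n^2$. Apply lemma A3 to the rows of each pair $K_l^{\rm f},K_{l'}^{\rm f}$, and use Cauchy–Schwarz in $(l,l')$. This gives

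$$Q_n(D^{\rm f})=\log n\int\Sigma(D^{\rm f}_x,D^{\rm f}_x)\,\mu(dx)+O_p(\sqrt{\log n})|c|^2 .$$

By lemma A5(b) and Cauchy–Schwarz, the cross term is bounded in absolute value by $O_p(1)A_n|c|$. By lemma A5(c), this is at most $\frac12\Lambda_nA_n^2+O_p(1)|c|^2$. Also $\|D^{\rm s}\|\le CA_n/\log n$, so $\frac14\Lambda_nA_n^2\ge\|D^{\rm s}\|^2\log n$ with probability tending to 1. The first claim follows.

The second follows from $\sum_lES_n(K_l^{\rm f})^2=O(\log n)$. ∎

**Lemma A7.** In any filtration, let $U_{t+1}(\theta)$ and $\tau_t(\theta)\ge0$ be adapted, with Lipschitz constants on $\Theta$ that almost surely grow at most polynomially in $t$. Suppose that $E_te^{\gamma U_{t+1}}\le e^{\gamma^2\tau_t}$ for $|\gamma|\le t^\eta$. Then almost surely there is $C$ such that, for all $n$ and $\theta$,

$$\Big|\sum_tU_{t+1}(\theta)\Big|\le C+\sum_tt^\eta\tau_t(\theta).$$

*Proof.* On the block $2^j\le t<2^{j+1}$, use $\gamma=\pm2^{j\eta}$ and a net in $\Theta$ of mesh $2^{-j^2}$, which has $e^{O(j^2)}$ points. Apply the maximal inequality to the exponential supermartingales, and then Borel–Cantelli. For large $j$, all partial sums within the block satisfy

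$$\Big|\sum U_{t+1}\Big|\le2^{j\eta}\sum\tau_t+j^32^{-j\eta}$$

on the net. Leaving the net costs $O(2^{-j})$. Sum over the blocks. ∎

For a smooth family, let $D_\theta=k_\theta-k$, and let $\ell_n(\theta)$ be the log likelihood ratio of $s_\theta$ to the true $s$.

**Lemma A8.** Almost surely there is $C$ such that, for all $n$ and $\theta$, with $D=D_\theta$,

$$\big|\ell_n(\theta)-S_n(D)+\tfrac12Q_n(D)\big|\le C+C\sum_tt^{-\eta}\|\zeta_t^D\|^2 .$$

Consequently, after enlarging $C$,

$$S_n(D)-Q_n(D)-C\le\ell_n(\theta)\le S_n(D)-\tfrac14Q_n(D)+C. \tag{A-7}$$

*Proof.* Let $\Delta_t(x)=Z_t(k_{\theta,x})/(t\mu_tk_{\theta,x})-m_t(x)$, so that

$$\ell_n(\theta)=\sum_t\big[\Delta_t(X_{t+1})\varepsilon_{t+1}-\tfrac12\Delta_t(X_{t+1})^2\big]. \tag{A-8}$$

Put $\tilde\Delta_t=\Delta_t-\zeta_t^D$. As in (A-2), $\Delta_t(x)=O_*(t^{-a})$ and $\tilde\Delta_t(x)=O_*(t^{-1/2-a})$. The same bounds hold for all $\theta$-derivatives, since derivatives of $k_{\theta,x}$ are bounded and have mean zero. They therefore hold for suprema over $\theta$. We make three replacements in (A-8).

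First, reveal $X_{t+1}$ at time $t$ and apply lemma A7 with $\tau_t=\tilde\Delta_t(X_{t+1})^2$. It shows that $\sum_t\tilde\Delta_t(X_{t+1})\varepsilon_{t+1}$ is bounded uniformly in $n$ and $\theta$.

Second, let $\varphi_t=\min(\Delta_t^2,t^{-a})$. The moment bounds make $\sup_xE\sup_\theta(\Delta_t^2-\varphi_t)(x)$ summable in $t$. Lemma A7 applies to $\varphi_t(X_{t+1})-\mu\varphi_t$ with $\tau_t=t^{-a}\|\Delta_t\|^2$, because $e^y\le1+y+y^2$ for $|y|\le1$. So we may replace $\Delta_t(X_{t+1})^2$ by $\|\Delta_t\|^2$, at a total cost of $C+\sum_tt^{-\eta}\|\Delta_t\|^2$.

Third, $\big|\|\Delta_t\|^2-\|\zeta^D_t\|^2\big|\le t^{-\eta}\|\zeta^D_t\|^2+2t^\eta\|\tilde\Delta_t\|^2$. The last term is almost surely summable, uniformly in $\theta$. ∎

A direct union bound over $\Theta$ would allow the likelihood to overfit by a multiple of $\log n$, which is the order of the signal in lemma A6. The next lemma improves this to $o_p(\log n)$. It uses piecewise Taylor approximation, in the spirit of Yomdin (1983).

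**Lemma A9.** In a smooth family, uniformly in $\theta$,

$$|S_n(D^{\rm s}_\theta)|\le o_p(1)\big(A_n(D_\theta)\sqrt{\log n}+\log n\big).$$

*Proof.* On kernels with slow rows, define the norm $|D|_n=\max(A_n(D)/\sqrt{\log n},\|D\|_\infty)$. Let $\mathcal E$ be the event that $\sum_t|y_t|^2\le R$ and that $|Z_t(f)|\le Rt\|f\|_\infty$ for all slow $f$ and all $t<n$. By lemmas A1 and A5(a), its probability tends to 1 as $R\to\infty$, uniformly in $n$.

Fix $0<\gamma\le1/R$ and a kernel with $|D|_n\le1$. Stop the sum $S_n(D)$ just before either condition first fails. Until then $|\gamma\zeta_t^D|\le1$, so

$$E_t\exp\big(\gamma\zeta^D_t(X_{t+1})\varepsilon_{t+1}\big)\le\exp\big(\gamma^2\|\zeta^D_t\|^2\big),\qquad\sum\|\zeta_t^D\|^2\le R\log n .$$

Hence $P(\mathcal E,\ |S_n(D)|>2\gamma R\log n)\le2n^{-\gamma^2R}$.

Choose $\delta>0$ with $\delta d<\gamma^2R$, and cover $\Theta$ by $O(n^{\delta d})$ cubes of side $n^{-\delta}$. On each cube expand $D_\theta^{\rm s}$ to order $\lceil2/\delta\rceil$ in $\theta$. The remainder is $O(n^{-2})$ in the supremum norm. It contributes $o_p(1)$ to $S_n$ on $\mathcal E$, and $o(1)$ to $A_n$, since $A_n(D)\le Cn\|D\|_\infty$.

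On each cube, the Taylor polynomial takes values in a nonrandom space of kernels whose dimension is bounded in $n$. The $|\cdot|_n$-unit ball of this space has a $1/2$-net of bounded size. By a union bound, outside an event of vanishing probability, $\mathcal E$ implies

$$|S_n(D)|\le4\gamma R\,|D|_n\log n$$

on all these spaces. Let $\gamma\downarrow0$, and then $R\to\infty$. ∎

### 4. Learnability

PROOF OF THEOREM 2: If $\|D\|=0$, the weights in (1) agree almost surely. Otherwise choose a bounded $g$ with $\|g\|=1$ and $f=\int g(x)D_x\,\mu(dx)\ne0$. Then $Q_n(D)\ge\sum_tZ_t(f)^2/t^2$.

The proofs of lemmas A5 and A6 remain valid when $H_+$ is replaced by the invariant subspace generated by the $H_+$-component of $f$. On this cyclic subspace all eigenspaces are one-dimensional, whether or not $s$ is regular. Applying lemma A6 to the kernel $f(x')$ shows that $Q_n(D)\to\infty$ in probability. By monotonicity it does so almost surely.

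The martingale $S_n(D)$ has predictable quadratic variation $Q_n(D)$, so $S_n(D)=o(Q_n(D))$. Apply (A-7) to the segment joining $s$ and $s'$. The likelihood ratio tends to zero almost surely, which proves singularity.

Finally, $\mathrm{KL}_n=\frac12\sum_tE\|\Delta_t\|^2$. If $D$ has fast rows, replacing $\Delta_t$ by $\zeta_t^D$ costs $O(\sum t^{-1-a})$, and lemma A3 gives the formula. ∎

PROOF OF THEOREM 3: *(i) implies (ii).* Multiply $D_\theta$ by a smooth cutoff equal to 1 on $\Theta$, and expand it in a real Fourier series in $\theta$. The coefficients are kernels whose supremum norms decay faster than any power. Rescaling them gives $D_\theta=\sum_lc_l(\theta)K_l$, with $\sum_l\|K_l\|_\infty<\infty$ and $|c(\theta)|$ bounded. By (A-7) and lemmas A6 and A9, uniformly in $\theta$,

$$\ell_n(\theta)\le o_p(1)A_n\sqrt{\log n}-\tfrac1{16}\Lambda_nA_n^2-\tfrac\kappa4\|D_\theta\|^2\log n+o_p(\log n).$$

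The first two terms together are at most $o_p(\log n)$, by lemma A5(c). Since $\ell_n(\hat\theta_n)\ge0$, we get $\|D_{\hat\theta_n}\|\to0$ in probability. Compactness, continuity, and identification give (ii).

*Failure of (i).* Multiplying by a function of $x$ does not affect the model, so assume $s=k$. Let $\mathcal L$ be the finite-dimensional space spanned by the kernels $g(x)f(x')$ with $f,g\in H_+$. Define $\operatorname{tr}$ on $\mathcal L$ linearly, with value $\langle g,f\rangle$ on such a kernel. For small $r_0$, the family $\{k+D:D\in\mathcal L,\ \|D\|\le r_0\}$ is smooth and identified.

Write $\zeta_t^D=\psi_t+\chi_t$, where $\psi_t(x)=M_n(t^TD_x)/t$, and let $\Psi^2=\sum_t\|\psi_t\|^2$. Whatever $M_n$ and $D$ are, the array $(\psi_t)_{t<n}$ lies in a nonrandom space of dimension at most $(\dim H_+)^3$. Expanding in an orthonormal basis of that space gives, uniformly in $D$,

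$$\Big|\sum_t\psi_t(X_{t+1})\varepsilon_{t+1}\Big|\le O_p(1)\Psi .$$

For $D=g(x)f(x')$, equation (A-1) gives

$$\chi_t(x)=-\frac{g(x)}t\sum_{t<i\le n}\nu_i\big((t/i)^Tf\big)=O_*(t^{-1/2}).$$

Consider $\sum_t\chi_t(X_{t+1})\varepsilon_{t+1}$. The terms with $i=t+1$ add up to $-\langle g,f\rangle\log n+O_*(1)$. The others add up to $-\sum_{i\le n}\nu_i(f_i)$, where

$$f_i=\sum_{t\le i-2}t^{-1}g(X_{t+1})\varepsilon_{t+1}(t/i)^Tf .$$

This element of $H_+$ is $\mathcal F_{i-1}$-measurable and has norm $O_*(i^{-1/2})$, so these terms contribute $O_*(\sqrt{\log n})$. By linearity, uniformly on the family,

$$S_n(D)=O_p(1)\Psi-\operatorname{tr}(D)\log n+O_p(\sqrt{\log n}),\qquad\sum_t\|\chi_t\|^2\le N_n\|D\|^2\log n,$$

with $N_n=O_p(1)$. Since $Q_n(D)\ge\Psi^2/2-\sum_t\|\chi_t\|^2$, equation (A-7) yields

$$\ell_n(D)\le\big(C_0\|D\|+N_n\|D\|^2+o_p(1)\big)\log n \tag{A-9}$$

for a nonrandom $C_0$.

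Some complex eigenspace in $H_+$ has dimension at least two. It therefore contains a random unit vector $v$ with $M_n(v)=0$. For $0<\delta\le r_0$, let $D^*(x,x')=-\delta\operatorname{Re}\big(\overline{v(x)}v(x')\big)$. Then $\|D^*\|\le\delta$, $\operatorname{tr}D^*=-\delta$, and all $\psi_t$ vanish. By (A-7),

$$\ell_n(D^*)\ge\big(\delta-N_n\delta^2-o_p(1)\big)\log n. \tag{A-10}$$

Given $N$, take $\delta=\min(r_0,1/(2N))$ and $r>0$ with $C_0r+Nr^2<\delta/2$. Comparing (A-9) and (A-10) gives

$$\limsup_nP(|\hat\theta_n-\theta_0|\le r)\le\limsup_nP(N_n>N).$$

Let $N\to\infty$. ∎

PROOF OF THEOREM 4: Centering the $e_l$ under $\mu$ does not change the estimator, so assume $e_l\in H$. Their span is dense in $H$. Put $p_n=(\log n)^{3/4}$, and let $J_n$ be the number of cells.

For $x\in B$ with $\mu(B)>0$, let $\tilde c(x)=\hat c^B/\mu(B)$ and $\tilde D_x=\sum_l\tilde c_l(x)e_l$. Then $\tilde c(x)$ minimizes (3) with the response replaced by

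$$R^x_{t+1}=(Y_{t+1}-\bar Y_t)1_B(X_{t+1})/\mu(B).$$

Fix $\delta>0$. There is a finite sum $D^*_x=\sum_lc^*_l(x)e_l$, with bounded coefficients, such that $K=k-1-D^*$ has fast rows and $\|K\|\le\delta$. To find it, first approximate $k-1$ in $L^2$. Then remove the slow part of the error, using finitely many combinations of the $e_l$ whose slow parts form a basis.

Let a bar denote averaging in $x$ over each cell. By (A-2),

$$R^x_{t+1}=Z_t(\bar D^*_x+\bar K_x)/t+O_*(t^{-1/2-a})+U^x_{t+1},$$

where $U^x_{t+1}$ is a martingale difference and $\int E_t(U^x_{t+1})^2\mu(dx)=O_*(J_n)$.

Put $D=\tilde D-\bar D^*$ and $|c|^2=\int|\tilde c-\bar c^*|^2d\mu$. Compare the criterion at $\tilde c(x)$ and at $\bar c^*(x)$, and integrate over $x$. Using $2yz\le y^2/2+2z^2$ and $Q_n(\bar K)\le Q_n(K)$, we obtain

$$\tfrac12Q_n(D)+\tfrac12p_n|c|^2\le2\int\sum_t\zeta_t^D(x)U^x_{t+1}\,\mu(dx)+4Q_n(K)+O_p(p_n).$$

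Expand $\zeta^D_t(x)$ in the variables $y_{tj}$ and $Z_t(e_l^{\rm f})/t$. By lemmas A3 and A5(a) and Cauchy–Schwarz, the integral is at most

$$O_p(\sqrt{J_n})\big(A_n(D)+|c|\sqrt{\log n}\big).$$

By lemma A3, $Q_n(K)\le(C\delta^2+o_p(1))\log n$, with $C$ independent of $\delta$. For a lower bound on $Q_n(D)$, apply lemma A6 to each row, with $K_l(x,x')=e_l(x')$, and integrate. Since $J_n+\sqrt{\log n}=o(p_n)$, the terms in $A_n(D)$ and $|c|$ can be absorbed. What remains is

$$\tfrac\kappa2\|D\|^2\log n+\tfrac14p_n|c|^2\le\big(4C\delta^2+o_p(1)\big)\log n .$$

By martingale convergence, $\|\bar D^*-D^*\|\to0$. As $\delta$ is arbitrary, $\|\tilde D-(k-1)\|\to0$ in probability.

It remains to pass from $\tilde D$ to $\hat k_n-1$. The last display gives $|c|^2=O_p((\log n)^{1/4})$, so the empirical centering is negligible. Moreover, $E\sum_B(\mu_n(B)-\mu(B))^2\le1/n$. Hence $\mu(B)/\mu_n(B)\to1$ uniformly over the retained cells, and the total mass of the other cells tends to zero, in probability. ∎

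PROOF OF THEOREM 5: *Step 1: identification.* For distinct types $x,x'$,

$$d_w(x,x')^2=W_x+W_{x'}-2w_{xx'},\qquad W_x=\sum_{x'\ne x}w_{xx'}.$$

If all these expressions vanish, summing over $x'$ gives $5W_x+\sum_{x'}W_{x'}=0$ for each $x$. Then $W=0$ and $w=0$. So $w\mapsto(d_w^2)$ is a linear bijection of $\mathbb R^{36}$. Since $s_w(x,x')=k_w(x,x')/k_w(x,x)$, theorem 2 gives pairwise singularity. The bijection also shows that every symmetric matrix with unit diagonal and off-diagonal entries close enough to $1/10$ equals $s_w$ for some $w\in\Theta$.

*Step 2: the alternatives.* Label the types $(b,j)\in\{1,2,3\}^2$. For $\phi=(\phi_2,\phi_3)$ in the torus, and $\phi_1=0$, put $\alpha(b,j)=\phi_b+2\pi j/3$. The functions $v_\phi=\sqrt2\cos\alpha$ and $v'_\phi=\sqrt2\sin\alpha$ are orthonormal in $H$. For $\lambda>1/2$ and $\beta=2\lambda-1$, define

$$k(x,x')=1-\lambda+9\lambda1_{\{x=x'\}},$$

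$$k_\phi(x,x')=k(x,x')-\beta\big[v_\phi(x)v_\phi(x')+v'_\phi(x)v'_\phi(x')\big].$$

These matrices are symmetric, with constant diagonals and row means 1. Divided by their diagonals, they have off-diagonal entries tending uniformly to $1/10$ as $\lambda\downarrow1/2$. Fix $\lambda$ so that they correspond to points $w^0$ and $w(\phi)$ of $\Theta$. The compact set $\{w(\phi)\}$ does not contain $w^0$. We work under $w^0$, for which $T=\lambda I$.

*Step 3: the likelihood ratio.* For a unit vector $v\in H$, let $z_t=Z_t(v)$. Squaring $z_{t+1}=(1+1/t)^\lambda z_t+\nu_{t+1}(v)$ gives, uniformly in $v$,

$$\frac{z_{t+1}^2}{t+1}-\frac{z_t^2}t=\beta\frac{z_t^2}{t^2}+\frac{2z_t\nu_{t+1}(v)}t+\frac{\varepsilon_{t+1}^2v(X_{t+1})^2}t+O_*(t^{-1-a}).$$

The third terms on the right sum to $\log n+O(1)$ almost surely, uniformly in $v$. Next,

$$|z_tb_{t+1}(v)|/t\le t^{-2-\eta}z_t^2+t^\eta b_{t+1}(v)^2,$$

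and the last term is uniformly summable. By (A-3) and the finiteness of $\Gamma$, $u_{t+1}(v)$ is conditionally sub-Gaussian, with a variance proxy $O_*(t^{-2a})$ that can be chosen independent of $v$. So lemma A7 applies to $z_tu_{t+1}(v)/t$. Altogether, almost surely, for all $n$ and $v$,

$$\Big|\frac{z_n^2}n-\log n-\beta\sum_t\frac{z_t^2}{t^2}-2\sum_t\frac{z_t}tv(X_{t+1})\varepsilon_{t+1}\Big|\le C+C\sum_t\frac{z_t^2}{t^{2+\eta}}.$$

Apply this to $v_\phi$ and $v_\phi'$, and write $q_t(\phi)=Z_t(v_\phi)^2+Z_t(v'_\phi)^2$. Lemma A8 then gives

$$\ell_n(w(\phi))\ge\beta\log n-\frac{\beta q_n(\phi)}{2n}-C-C\sum_t\frac{q_t(\phi)}{t^{2+\eta}}. \tag{A-11}$$

*Step 4: mixing over the alternatives.* We have $\xi(e^{\mathrm i\alpha})=\xi_1+e^{\mathrm i\phi_2}\xi_2+e^{\mathrm i\phi_3}\xi_3$. Here $\xi_b$ is the value of $\xi$ at the function equal to $e^{2\pi\mathrm ij/3}$ on block $b$ and to zero elsewhere. By lemma A4, the event $\mathcal E$ that $|\xi_1|,|\xi_2|,|\xi_3|$ are the sides of a triangle has positive probability. On $\mathcal E$ there is $\phi^*$ with $\xi(v_{\phi^*})=\xi(v'_{\phi^*})=0$.

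Let $|\phi-\phi^*|\le n^{-\beta/2}$ and $t\le n$. Since $t^\lambda n^{-\beta/2}\le\sqrt t$, lemma A4 gives $q_t(\phi)\le tN_t$, where $N_t=O_*(1)$ depends on neither $n$ nor $\phi$. By (A-11), the likelihood ratio is at least $n^\beta e^{-O_p(1)}$ on a disk of area $\pi n^{-\beta}$. Thus

$$L_n:=\int e^{\ell_n(w(\phi))}d\phi\ge e^{-O_p(1)}\quad\text{on }\mathcal E. \tag{A-12}$$

Suppose that $\hat w_n$ is consistent throughout $\Theta$. Fix a closed ball around $w^0$ that misses $\{w(\phi)\}$, and let $\mathcal B_n$ be the event that $\hat w_n$ lies in it. Then $P_{w^0}(\mathcal B_n)\to1$. By dominated convergence,

$$E_{w^0}[1_{\mathcal B_n}L_n]=\int P_{w(\phi)}(\mathcal B_n)\,d\phi\to0 .$$

So $L_n\to0$ in probability, contradicting (A-12). ∎

### 5. Inference

PROOF OF THEOREM 6: In the three cases, let $c_t$ be $t^{-1/2}$, $(t^{-1}\log2t)^{1/2}$, and $t^{\lambda-1}$, respectively. Then $\sum_tc_t^2=O(r_n^2)$ and $\sum_tc_t^4=o(r_n^4)$. By (A-1), $Z_t(f)/t=O_*(c_t)$. All $\theta$-derivatives of $\Delta_t(x)$ are therefore $O_*(c_t)$, uniformly in $\theta$. This gives the bound on $\mathrm{KL}_n$.

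By (A-8), the third derivatives of $\ell_n$ are uniformly $O_p(r_n^2)$. Using $\nabla\tilde\Delta_t=O_*(t^{-1/2-a})$ and the martingale bounds, we also get

$$\nabla\ell_n(\theta_0)=S_n(\dot k)+O_p(1),\qquad-\nabla^2\ell_n(\theta_0)=\mathbf Q_n+o_p(r_n^2),$$

where $\mathbf Q_n=\sum_t\int\zeta_t^{\dot k}(\zeta_t^{\dot k})^\top d\mu$. We show below that $(S_n(\dot k)/r_n,\mathbf Q_n/r_n^2)\Rightarrow(\mathbf S,\mathbf Q)$, with $\mathbf Q$ almost surely nonsingular. Theorem 3 and a Taylor expansion of the first-order condition then give

$$r_n(\hat\theta_n-\theta_0)\Rightarrow\mathbf Q^{-1}\mathbf S .$$

They also give $\ell_n(\hat\theta_n)=O_p(1)$. Hence the residual variance is consistent, and $\hat I_n^{1/2}(\hat\theta_n-\theta_0)\Rightarrow\mathbf Q^{-1/2}\mathbf S$.

*Case (i).* Lemma A3 gives $\mathbf Q=J$. The martingale central limit theorem gives $\mathbf S\sim N(0,J)$, with Lyapunov's condition supplied by $\sum_tc_t^4=o(r_n^4)$.

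In the other two cases, the spectral components other than $v$ contribute $o(r_n^2)$ to $\sum_tE\|\zeta_t^{\dot k}\|^2$. So we may replace $\zeta_t^{\dot k}(x)$ by $h(x)Z_t(v)/t$.

*Case (ii).* Take $V_n$ from lemma A5, and define $W_n$ in the same way with $h$ in place of $v$. By (A-6),

$$\frac{S_n(\dot k)}{r_n}=\int_0^1V_n(u-)\,dW_n(u)+o_p(1),\qquad\frac{\mathbf Q_n}{r_n^2}=\Omega\int_0^1V_n(u)^2du+o_p(1).$$

The martingales $(V_n,W_n)$ converge weakly to $(V,W)$ and have uniformly bounded variances. Under these conditions the stochastic integrals converge jointly with them (Kurtz & Protter, 1991, theorem 2.2). Hence $\mathbf S=\int V\,dW$ and $\mathbf Q=\Omega\int V^2$.

*Case (iii).* Here $Z_t(v)=t^\lambda M_t(v)$, and $M_t(v)\to\xi_v=\xi(v)\ne0$ by lemma A4. Thus $\mathbf Q=\xi_v^2\Omega/(2\lambda-1)$. With $t_n=\lfloor\sqrt n\rfloor$, orthogonality of martingale differences gives

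$$\frac{S_n(\dot k)}{r_n}=M_{t_n}(v)\cdot\frac1{r_n}\sum_{t_n\le t<n}t^{\lambda-1}h(X_{t+1})\varepsilon_{t+1}+o_p(1).$$

The two factors are independent. The first converges to $\xi_v$, and the second converges in law to $N(0,\Omega/(2\lambda-1))$. ∎

PROOF OF PROPOSITION 7: Let $L<1/2$ be the Lipschitz constant of $F$, and let $z$ be its fixed point. Let $p_{ti}$ and $p'_{ti}$ be the weights of $Y_i$ in $\hat Y^s_t$ and $\hat Y_t^{s'}$. Hoeffding's inequality, applied conditionally on $X_t$, and Borel–Cantelli show that

$$\sqrt t\sum_{i<t}p_{ti}\,i^{-1/2}\to2\quad\text{almost surely.}$$

Fix a sequence of characteristics with this property, and let $\rho_t$ be the $L^2$ norm of $\hat Y_t^s-z$. For $i\ge2$, $Y_i-z$ is the sum of $F(\hat Y^s_i)-F(z)$ and a bounded martingale difference. So whenever $|q_i|\le\delta/t$,

$$\Big\|\sum_{i<t}q_i(Y_i-z)\Big\|_{L^2}\le L\sum_{2\le i<t}|q_i|\rho_i+C\delta t^{-1/2}.$$

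First take $q_i=p_{ti}$. Since $2L<1$, induction gives $\rho_t=O(t^{-1/2})$. Next take $q_i=p'_{ti}-p_{ti}$. These numbers sum to zero and are $O(\|s-s'\|_\infty/t)$. Hence

$$E(\hat Y_t^{s'}-\hat Y_t^s)^2\le C\|s-s'\|_\infty^2/t .$$

The range of $F$ is a compact subset of $(0,1)$. So the divergence between the two conditional Bernoulli laws is at most $C(\hat Y_t^{s'}-\hat Y_t^s)^2$. Summing over $t$ completes the proof. ∎
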